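# Steepest descent complexity of a hybrid conjugate gradient method for functions with Lipschitz Hessian and bounded level sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid conjugate gradient methods were designed to prevent long sequences of small steps. We prove a quantitative form of this property for the hybrid method of Dai and Yuan. Suppose that the level set is bounded, the Hessian is Lipschitz continuous, and the steplengths satisfy the weak Wolfe conditions. Then, with no added restart or angle test, the method satisfies the descent inequality of steepest descent on average, with the smallest gradient norm so far in place of the current one. It therefore finds a gradient of norm at most $\varepsilon$ in $O(\varepsilon^{-2})$ iterations, with an explicit dimension-free constant. If the Hessian is Hölder continuous with exponent $\nu\in(0,1]$, the worst case over all dimensions and all Wolfe steplengths has exact order $\varepsilon^{-(3+\nu)/(1+\nu)}$. The method belongs to Dai's three-parameter hybrid family, with $\tau_k=1$. Every member with $\tau_k\ge\tau>1$ has a worse order in the same sense, at least $\varepsilon^{-13/6}$ for Lipschitz Hessians.

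## 1. Introduction

We study conjugate gradient methods for the problem

$$\min f(x),\qquad x\in R^n, \tag{1.1}$$

where $f$ is smooth and possibly nonconvex. With $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, the iterates are

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2). \tag{1.3}$$

Write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The steplength $\alpha_k>0$ is required to satisfy the Wolfe conditions

$$f_k-f_{k+1}\ge-\delta g_k^Ts_k, \tag{1.4}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{1.5}$$

where $0<\delta<\frac12$ and $\delta<\sigma<1$. The strong Wolfe conditions also require $g_{k+1}^Td_k\le-\sigma g_k^Td_k$. Four classical choices of $\beta_k$ are

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\quad \beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\quad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}},\quad \beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}}.$$

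Powell [15] showed that one small step of the FR method can be followed by many more. Touati-Ahmed and Storey [17] and Gilbert and Nocedal [10] combined the FR and PRP formulas to remove this defect. Dai and Yuan [8] proposed

$$\beta_k=\max\{0,\min\{\beta_k^{HS},\beta_k^{DY}\}\}, \tag{1.6}$$

proved that $\liminf\|g_k\|=0$ under the Wolfe conditions, and reported good numerical results. Dai [6] embedded (1.6) in the family

$$\beta_k=\frac{\max\{0,\min\{g_k^Ty_{k-1},\tau_k\|g_k\|^2\}\}}{(\tau_k+\omega_k)g_k^Td_{k-1}+\mu_k\|g_{k-1}\|^2-(1-\mu_k)g_{k-1}^Td_{k-1}}, \tag{1.7}$$

where $\tau_k\ge1$, $\mu_k\in[0,1]$ and $\omega_k\in[0,1-\mu_k]$. Formula (1.6) is the case $\tau_k=1$, $\mu_k=\omega_k=0$. The convergence theorem of [6] is proved by contradiction and does not say how often small steps occur. That paper also leaves the best choice of parameters open.

The natural standard of comparison is steepest descent. If the gradient is Lipschitz continuous, each of its Wolfe steps satisfies

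$$\frac{\|g_k\|^2}{f_k-f_{k+1}}\le\text{constant}. \tag{1.8}$$

Hence it reaches $\|g_k\|\le\varepsilon$ in $O(\varepsilon^{-2})$ iterations. This exponent is sharp for steepest descent even when the Hessian is Lipschitz continuous [3], although specially designed first-order methods can then do better [2].

For conjugate gradient methods, $O(\varepsilon^{-2})$ bounds have been obtained by adding tests that detect and replace poor directions [4, 11, 14]. Das Gupta, Freund, Sun and Taylor [9] give rates for the unmodified FR and PRP methods, assuming strong convexity and exact line searches. To our knowledge, no $O(\varepsilon^{-2})$ bound has been published for the unmodified method (1.6) on nonconvex functions.

In this paper we prove that (1.6) satisfies (1.8) on average. Let $\varepsilon_k=\min_{j\le k}\|g_j\|$. Suppose that the level set has diameter $D$ and that, on its convex hull, the Hessian has norm at most $L$ and Lipschitz constant $M$. Then, for arbitrary Wolfe steplengths and every number $N$ of steps,

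$$\frac1N\sum_{k=1}^N\frac{\varepsilon_k^2}{f_k-f_{k+1}}\le\Lambda:=\frac1\delta\left[\Big(120+\frac2{(1-\sigma)^2}\Big)L+90MD\right]. \tag{1.9}$$

We describe the methods covered in §2 and prove (1.9), with a version for Hölder continuous Hessians, in §3. The $O(\varepsilon^{-2})$ bound and other rates follow in §4. In §5, examples of growing dimension show that the complexity bound is sharp for each Hölder exponent, and that it fails for (1.7) when $\tau_k\ge\tau>1$. Some remaining questions are discussed in §6.

## 2. A class of hybrid methods and its descent property

We consider any method (1.2)–(1.3) in which

$$\beta_k=\xi_k\beta_k^{DY},\qquad 0\le\xi_k\le1, \tag{2.1}$$

$$\xi_k\le\tfrac12\quad\text{whenever}\quad\|y_{k-1}\|\le\tfrac12\|g_k\|. \tag{2.2}$$

This class contains the following methods.

- The method (1.6), for which $\xi_k=\max\{0,\min\{g_k^Ty_{k-1}/\|g_k\|^2,1\}\}$.
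- The DY method with Powell's rule [15] of setting $\beta_k=0$ when $|g_k^Tg_{k-1}|\ge0.2\|g_k\|^2$. Indeed, the hypothesis of (2.2) gives $g_k^Tg_{k-1}\ge\frac12\|g_k\|^2$.
- Every member of (1.7) with $\tau_k\equiv1$, provided that $g_k^Td_{k-1}\ge0$ for all $k$. In that case $-g_{k-1}^Td_{k-1}\le\|g_{k-1}\|^2$, so the denominator of (1.7) is at least $d_{k-1}^Ty_{k-1}$.

The method stops if a gradient vanishes. Define

$$\psi_k=-g_k^Td_k,\qquad l_k=\frac{g_k^Td_{k-1}}{g_{k-1}^Td_{k-1}},\qquad \gamma_k=\beta_k\frac{\psi_{k-1}}{\psi_k}.$$

The descent assertion in the next lemma is due to Dai and Yuan [8].

**Lemma 2.1.** *Consider a method satisfying (2.1), (2.2) and (1.5). As long as $g_k\ne0$, we have $\psi_k>0$ and, for $k\ge2$, $\gamma_k\in[0,1]$. If also $\|y_{k-1}\|\le\frac12\|g_k\|$, then $1-\gamma_k\ge(1-\sigma)/2$.*

*Proof.* We have $\psi_1=\|g_1\|^2$. If $\psi_{k-1}>0$, then $l_k\le\sigma$ and $d_{k-1}^Ty_{k-1}=(1-l_k)\psi_{k-1}>0$. By (1.3) and (2.1),

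$$\psi_k=\frac{\xi_k+(1-\xi_k)(1-l_k)}{1-l_k}\|g_k\|^2>0,\qquad \gamma_k=\frac{\xi_k}{\xi_k+(1-\xi_k)(1-l_k)}\in[0,1].$$

If $\xi_k\le\frac12$, the last formula gives $\gamma_k\le1/(2-\sigma)$, and the final assertion follows. □

Fix $N$ such that $g_1,\dots,g_N$ are nonzero. We rescale the directions by

$$v_k=\frac{\varepsilon_k}{\psi_k}d_k\quad(1\le k\le N),\qquad \theta_k=\gamma_k\frac{\varepsilon_k}{\varepsilon_{k-1}}\quad(2\le k\le N), \tag{2.3}$$

and put $v_0=v_{N+1}=0$ and $\theta_1=\theta_{N+1}=0$. Each $\theta_k$ lies in $[0,1]$. The vectors $v_k$ may be long, but their increments are bounded on average. The proof uses a weighted form of the recurrence for $\|d_k\|^2/\psi_k^2$ found in [7].

**Lemma 2.2.** *Under the conditions of Lemma 2.1,*

$$\sum_{k=1}^N(1-\theta_{k+1}^2)\|v_k\|^2\le N,\qquad \sum_{k=1}^N(1-\theta_{k+1})\|v_k\|\le N, \tag{2.4}$$

$$\sum_{k=1}^{N+1}\|v_k-v_{k-1}\|\le3N. \tag{2.5}$$

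*Proof.* For $1\le k\le N$, (1.3) gives $v_k=\theta_kv_{k-1}-(\varepsilon_k/\psi_k)g_k$. Let $p_k$ and $q_k$ be the scalar components of $v_k$ and $\theta_kv_{k-1}$ along $-g_k/\|g_k\|$. Then $p_k=\varepsilon_k/\|g_k\|\in(0,1]$. The two vectors have the same component orthogonal to $g_k$, so

$$\|v_k\|^2=\theta_k^2\|v_{k-1}\|^2+p_k^2-q_k^2.$$

Summing, we obtain

$$\sum_{k=1}^N\big[(1-\theta_{k+1}^2)\|v_k\|^2+q_k^2\big]=\sum_{k=1}^Np_k^2\le N.$$

Since $(1-\theta)^2\le1-\theta^2$ on $[0,1]$, this and the Cauchy–Schwarz inequality give (2.4) and $\sum|q_k|\le N$. The left side of (2.5) is at most

$$\sum_{k=1}^N\big[p_k+|q_k|+(1-\theta_{k+1})\|v_k\|\big]\le3N. \qquad\square$$

## 3. The average descent inequality

We make the following assumption on the objective function.

**Assumption 3.1.** *(i) The level set $\mathcal L=\{x:f(x)\le f(x_1)\}$ has diameter at most $D<\infty$.*

*(ii) The function $f$ is twice continuously differentiable. For some $\nu\in(0,1]$ and all $x,x'$ in the convex hull of $\mathcal L$,*

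$$\|\nabla^2f(x)\|\le L,\qquad\|\nabla^2f(x)-\nabla^2f(x')\|\le M\|x-x'\|^\nu.$$

Every $C^3$ function with a bounded level set satisfies this with $\nu=1$. We write $\Delta=f(x_1)-\min f$.

Gilbert and Nocedal [10] obtain convergence by combining slowly changing directions with the boundedness of the level set. Relation (3.3) below is a quantitative form of their idea. The additional idea here is that, along a nearly straight path with short steps, the gradient is nearly affine and so cannot keep oscillating. Once it stops oscillating, (2.2) shortens $v_k$.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds. Consider any method (1.2)–(1.3) satisfying (2.1)–(2.2), with the Wolfe conditions (1.4)–(1.5). Let $g_1,\dots,g_N$ be nonzero. If $\nu=1$, then (1.9) holds. For every $\nu\in(0,1]$,*

$$\frac1N\sum_{k=1}^N\frac{\varepsilon_k^2}{f_k-f_{k+1}}\le C\Big(L+DM^{\frac2{1+\nu}}\varepsilon_N^{-\frac{1-\nu}{1+\nu}}\Big), \tag{3.1}$$

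*where $C$ depends only on $\delta$ and $\sigma$.*

*Proof.* Put

$$a_k=-g_k^Ts_k>0,\qquad\rho_k=\frac{\varepsilon_k^2}{a_k},\qquad \bar\rho=\frac1N\sum_{k=1}^N\rho_k.$$

By (1.4), the left side of (3.1) is at most $\bar\rho/\delta$. Note that $v_k=(\varepsilon_k/a_k)s_k$. Split $\{1,\dots,N\}$ into

$$I=\{k:\|y_k\|\le\tfrac12\|g_{k+1}\|\}$$

and its complement $I'$.

*Step 1: the indices in $I$.* By (1.5),

$$(1-\sigma)a_k\le s_k^Ty_k\le L\|s_k\|^2=La_k^2\|v_k\|^2/\varepsilon_k^2.$$

Hence $\rho_k\le L\|v_k\|^2/(1-\sigma)$. For $k\in I$ we have $1-\theta_{k+1}^2\ge(1-\sigma)/2$. This follows from Lemma 2.1 if $k<N$, and from $\theta_{N+1}=0$ if $k=N$. Thus (2.4) gives

$$\sum_{k\in I}\rho_k\le\frac{2LN}{(1-\sigma)^2}. \tag{3.2}$$

*Step 2: the rescaled gradient differences.* The vectors $s_k$ and $v_k$ have the same direction. Summation by parts and (2.5) therefore give

$$\sum_{k=1}^N\|s_k\|\|v_k\|=\sum_{k=1}^Ns_k^Tv_k=-\sum_{k=1}^{N+1}(x_k-x_1)^T(v_k-v_{k-1})\le3DN. \tag{3.3}$$

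Let $S=\sum_{k=1}^N\|s_k\|^\nu\|v_k\|$. We have

$$\|s_k\|^\nu\|v_k\|=\big(\|s_k\|\|v_k\|\big)^{\frac{1+\nu}2}\big(\rho_k/\varepsilon_k\big)^{\frac{1-\nu}2}.$$

By Hölder's inequality, (3.3) and $\varepsilon_k\ge\varepsilon_N$,

$$S\le N(3D)^{\frac{1+\nu}2}(\bar\rho/\varepsilon_N)^{\frac{1-\nu}2}. \tag{3.4}$$

Define $z_0=z_{N+1}=0$ and

$$z_k=\frac{\varepsilon_k}{a_k}y_k=\int_0^1\nabla^2f(x_k+ts_k)v_k\,dt\qquad(1\le k\le N).$$

Then $\|z_k\|\le L\|v_k\|$. Moreover, $z_k$ is within $M\|s_k\|^\nu\|v_k\|/(1+\nu)$ of both $\nabla^2f(x_k)v_k$ and $\nabla^2f(x_{k+1})v_k$. Comparing $z_k-z_{k-1}$ with $\nabla^2f(x_k)(v_k-v_{k-1})$ and using (2.5), we get

$$\sum_{k=1}^{N+1}\|z_k-z_{k-1}\|\le3LN+\frac{2MS}{1+\nu}. \tag{3.5}$$

*Step 3: the indices in $I'$.* For $1\le k\le N$ define the map

$$\Phi_k(g)=\frac g{\varepsilon_k+\|g\|},$$

and put $\Phi_{N+1}=\Phi_N$. These maps take values in the unit ball. For any vectors $g,g'$, direct calculation gives

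$$\big(\Phi_k(g')-\Phi_k(g)\big)^T(g'-g)=\frac{\varepsilon_k\|g'-g\|^2+(\|g\|+\|g'\|)(\|g\|\|g'\|-g^Tg')}{(\varepsilon_k+\|g\|)(\varepsilon_k+\|g'\|)}.$$

Consequently,

$$E_k:=\big(\Phi_k(g_{k+1})-\Phi_k(g_k)\big)^Tz_k\ge\frac{\rho_k\|y_k\|^2}{(\varepsilon_k+\|g_k\|)(\varepsilon_k+\|g_{k+1}\|)}\ge0.$$

If $k\in I'$, then $\|g_{k+1}\|<2\|y_k\|$ and $\varepsilon_k\le\|g_k\|\le3\|y_k\|$. Hence $E_k\ge\rho_k/30$, and

$$\sum_{k\in I'}\rho_k\le30\sum_{k=1}^NE_k. \tag{3.6}$$

Another summation by parts yields

$$\sum_{k=1}^NE_k=\sum_{k=1}^{N-1}\big(\Phi_k(g_{k+1})-\Phi_{k+1}(g_{k+1})\big)^Tz_k-\sum_{k=1}^{N+1}\Phi_k(g_k)^T(z_k-z_{k-1}). \tag{3.7}$$

For $k<N$ and any $g$,

$$\|\Phi_k(g)-\Phi_{k+1}(g)\|=\frac{\|g\|(\varepsilon_k-\varepsilon_{k+1})}{(\varepsilon_k+\|g\|)(\varepsilon_{k+1}+\|g\|)}\le1-\frac{\varepsilon_{k+1}}{\varepsilon_k}\le1-\theta_{k+1}.$$

By (2.4), the first sum on the right of (3.7) is at most $LN$. The second is bounded in absolute value by (3.5). Therefore

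$$\sum_{k\in I'}\rho_k\le120LN+\frac{60MS}{1+\nu}. \tag{3.8}$$

*Step 4: conclusion.* Let $c_\sigma=120+2/(1-\sigma)^2$. Relations (3.2), (3.4) and (3.8) give

$$\bar\rho\le c_\sigma L+\frac{60M}{1+\nu}(3D)^{\frac{1+\nu}2}(\bar\rho/\varepsilon_N)^{\frac{1-\nu}2}. \tag{3.9}$$

For $\nu=1$ this is $\bar\rho\le c_\sigma L+90MD$, which proves (1.9). In general, one of the two terms on the right of (3.9) is at least $\bar\rho/2$. Hence

$$\bar\rho\le\max\Big\{2c_\sigma L,\ 3D(120M)^{\frac2{1+\nu}}\varepsilon_N^{-\frac{1-\nu}{1+\nu}}\Big\},$$

and (3.1) follows. □

## 4. Rates of global convergence

We first bound the number of small steps and the total number of iterations.

**Theorem 4.1.** *Under the conditions of Theorem 3.2 with $\nu=1$, the following hold.*

*(i) For each $t\in(0,1)$, at most $tN$ of the first $N$ steps satisfy $f_k-f_{k+1}<t\varepsilon_k^2/\Lambda$.*

*(ii) If $\|g_k\|>\varepsilon$ for $k=1,\dots,N$, then $N\le\Lambda\Delta\varepsilon^{-2}$.*

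*(iii) If the method does not terminate, then $\sum_{k\ge1}\varepsilon_k^2\le4\Lambda\Delta$. In particular, $\varepsilon_N=o(N^{-1/2})$.*

*For general $\nu\in(0,1]$, the bound in (ii) is replaced by*

$$N\le C\Delta\Big(L\varepsilon^{-2}+DM^{\frac2{1+\nu}}\varepsilon^{-\frac{3+\nu}{1+\nu}}\Big). \tag{4.1}$$

*Proof.* Each step counted in (i) contributes more than $\Lambda/t$ to the sum in (1.9), which proves (i).

For $0\le j<N$, the Cauchy–Schwarz inequality gives

$$(N-j)^2\varepsilon_N^2\le\Big(\sum_{k=j+1}^N\varepsilon_k\Big)^2\le(f_{j+1}-f_{N+1})\sum_{k=1}^N\frac{\varepsilon_k^2}{f_k-f_{k+1}}.$$

Taking $j=0$ and applying Theorem 3.2, we obtain (ii) and (4.1).

For $\nu=1$ and even $N$, the choice $j=N/2$ gives $N\varepsilon_N^2\le4\Lambda(f_{N/2+1}-f_{N+1})$. Sum this over $N=2,4,8,\dots$. Since $\varepsilon_k$ is nonincreasing and $\varepsilon_1^2\le\Lambda(f_1-f_2)$, (iii) follows. □

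The usual rates of steepest descent for function values also carry over.

**Theorem 4.2.** *Suppose that the conditions of Theorem 3.2 hold with $\nu=1$ and that the method does not terminate. Suppose that, for some $f_*\le\inf_kf_k$, $c>0$ and $r\ge1$,*

$$\|g_k\|^2\ge c(f_k-f_*)^r\quad\text{for all }k. \tag{4.2}$$

*Then*

$$f_{N+1}-f_*\le\begin{cases}(f_1-f_*)\exp\big(-cN/(4\Lambda)\big),&r=1,\\[2pt] \big((r-1)cN/(4\Lambda)\big)^{-1/(r-1)},&r>1.\end{cases}$$

*Proof.* The numbers $F_k=f_k-f_*$ are positive and decreasing, so (4.2) implies $\varepsilon_k^2\ge cF_k^r$. By Theorem 4.1(i), at least half of the first $N$ steps satisfy $F_{k+1}\le F_k-cF_k^r/(2\Lambda)$. This proves the case $r=1$. If $r>1$, convexity shows that each such step increases $F_k^{1-r}$ by at least $(r-1)c/(2\Lambda)$, and no step decreases it. □

For convex $f$, (4.2) holds with $f_*=\min f$, $r=2$ and $c=D^{-2}$.

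It also holds for every real analytic $f$ with bounded level set, with $f_*=\lim f_k$ and some $r\in[1,2)$. Indeed, the Łojasiewicz inequality [12] and compactness give $\|\nabla f\|^2\ge c|f-f_*|^r$ on a neighborhood of $\mathcal L\cap\{f=f_*\}$. All but finitely many iterates lie in this neighborhood, and the others are covered by decreasing $c$.

## 5. Lower bounds for the family (1.7)

We call a step *stationary* if

$$g_{k+1}^Td_k=0\quad\text{and}\quad f_k-f_{k+1}\ge\tfrac12|g_k^Ts_k|. \tag{5.1}$$

Such a step satisfies the strong Wolfe conditions for all admissible $\delta$ and $\sigma$. When all steps are stationary, $\psi_k=\|g_k\|^2$ and (1.7) becomes

$$\beta_k=\frac{\max\{0,\min\{g_k^Ty_{k-1},\tau_k\|g_k\|^2\}\}}{\|g_{k-1}\|^2}. \tag{5.2}$$

**Theorem 5.1.** *Let $\nu\in(0,1]$. Consider (1.7) with any admissible $\mu_k,\omega_k$, in one of two cases:*

*(i) $\tau_k\equiv1$, and $p=\dfrac{3+\nu}{1+\nu}$;*

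*(ii) $\tau_k\ge\tau>1$ for all $k$, and $p=\dfrac{3+\nu}{1+\nu}+\dfrac\nu{3(1+\nu)}$.*

*There are constants $c,C>0$, depending only on $\nu$ and $\tau$, with the following property. For every sufficiently small $\varepsilon>0$ there are a dimension $n$, a function $f\in C^\infty(R^n)$ and a starting point satisfying Assumption 3.1 with $L,M,D,\Delta\le C$, for which the method admits $N\ge c\varepsilon^{-p}$ stationary steps with $\|g_k\|>\varepsilon$ for $k=1,\dots,N$. The conclusion of (ii) also holds for the PRP and HS methods, with or without truncation of $\beta_k$ at zero.*

Case (i) matches (4.1). Thus, among the Hölder classes considered, (1.6) has a dimension-free $O(\varepsilon^{-2})$ bound exactly when $\nu=1$. In case (ii), $\nu=1$ gives $p=13/6$.

As in [3, 16], we prescribe the iterates and gradients and then interpolate. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$. The derivatives of $\chi(\|x\|)$ of order at most three have operator norms bounded independently of the dimension. We also use the following elementary fact: for $0<\ell\le1$,

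$$\|\nabla^2h\|=O(\ell^\nu),\quad\|\nabla^3h\|=O(\ell^{\nu-1})\quad\Longrightarrow\quad\|\nabla^2h(x)-\nabla^2h(x')\|=O(\|x-x'\|^\nu). \tag{5.3}$$

Both examples repeat a finite run, which we call a *block*. A block consists of a smooth function $h$ on a Euclidean space, a number $\Delta_0\in(0,1]$, and points $x_1=0,x_2,\dots,x_{K+1}$. The points are generated by (1.2), (1.3) and (5.2), with positive steplengths and with $g_k=\nabla h(x_k)$ for $k\le K$. They must be the same for all choices of $\tau_k$ allowed in the case under consideration. We require:

- **(B1)** $\|x_k\|\le\frac1{20}$ for $k\le K$, $\|x_{K+1}\|=1$, and $|g_1^Tx_{K+1}|\le\frac12\|g_1\|$.
- **(B2)** The first $K-1$ steps are stationary for $h$, and $h(x_K)-h(0)+\Delta_0\ge\frac12|g_K^Ts_K|$.
- **(B3)** $\|g_k\|>\varepsilon$ for $k\le K$, and the component $g_K^\perp$ of $g_K$ orthogonal to $d_K$ has norm at least $2\|g_1\|$.
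- **(B4)** On the unit ball, $|h|$, $\|\nabla h\|$, $\|\nabla^2h\|$ and the $\nu$-Hölder constant of $\nabla^2h$ are at most $C_0$.

**Lemma 5.2.** *Given a block, there is a smooth function satisfying Assumption 3.1 on which the method admits $K\lfloor1/\Delta_0\rfloor$ stationary steps, with all gradient norms greater than $\varepsilon$. Its constants $L,M,D,\Delta$ are bounded in terms of $C_0$ alone.*

*Proof.* Adjoin two new orthonormal vectors $e,e'$ to the space, and extend $h$ so that it is independent of the new coordinates. Put

$$P=x_{K+1},\qquad u=\frac{g_1}{\|g_1\|},\qquad t=\frac{\|g_1\|}{\|g_K^\perp\|}\le\frac12,\qquad u'=t\frac{g_K^\perp}{\|g_K^\perp\|}+\sqrt{1-t^2}\,e.$$

The vector $g'=\|g_1\|u'$ is orthogonal to both $d_K$ and $g'-g_K$. Hence, if the gradient at $P$ is $g'$, the next direction is $-g'$ and a congruent copy of the block can begin there.

To keep the copies in a bounded set, define

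$$o=\tfrac12P+\lambda e+e',\qquad\lambda=\frac{(u+u')^TP}{2\sqrt{1-t^2}}.$$

Since $|u^TP|\le\frac12$ and $|u'^TP|\le\frac12$, we have $|\lambda|\le1/\sqrt3$. Thus

$$\|o\|=\|o-P\|<\sqrt2,\qquad u^To=u'^T(o-P). \tag{5.4}$$

Let $V=\operatorname{span}\{o,u\}$. For all real $a,b$, the $e'$ coordinate and (B1) give

$$\|P-ao-bu\|\ge\max\{|a|,\ \sqrt3/2-2|a|\}>\tfrac14.$$

Hence $\operatorname{dist}(P,V)>\frac14$.

Let $B=\lfloor1/\Delta_0\rfloor$. We choose linear isometric embeddings $J_1,\dots,J_{B+1}$ into a sufficiently large space $R^n$. The first is arbitrary. Given $J_i$, set

$$J_{i+1}o=J_i(o-P),\qquad J_{i+1}u=J_iu',$$

and let $J_{i+1}$ map $V^\perp$ isometrically into the orthogonal complement of all previous ranges. This is possible by (5.4).

Put $c_i=-J_io$. Then $\|c_i\|<\sqrt2$ and $c_{i+1}=c_i+J_iP$. The subspace $J_i(V^\perp)$ is orthogonal to $c_1,\dots,c_i$, while the projection of $c_{i+1}$ on it has norm $\operatorname{dist}(P,V)$. Hence the points $c_i$ are more than $\frac14$ apart. Define

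$$f(x)=\sum_{i=1}^{B+1}\chi(16\|x-c_i\|)\Big[h\big(J_i^T(x-c_i)\big)-i\Delta_0\Big]+\big(1-\chi(\|x\|/2)\big)\|x\|^2.$$

The summands have disjoint supports, on which the last term vanishes. Also $i\Delta_0\le2$, and $f(x)=\|x\|^2$ for $\|x\|\ge4$. With (B4), this gives the required bounds for the starting point $c_1$.

For $k\le K$, the gradient at $c_i+J_ix_k$ is $J_ig_k$. The gradient at $c_i+J_iP=c_{i+1}$ is $J_{i+1}g_1=J_ig'$. The method can therefore run through $B$ copies of the block, and (B2) shows that every step is stationary. □

*Proof of Theorem 5.1(i).* The block follows a planar spiral while zigzagging in a third coordinate. Put $\ell=\varepsilon^{1/(1+\nu)}$.

*The spiral.* Identify the plane with the complex numbers, and let $Z(t)=\sqrt t\,e^{\mathrm i\sqrt t}$. For integers $j>j'\ge1$,

$$|Z(j)-Z(j')|^2=(\sqrt j-\sqrt{j'})^2+4\sqrt{jj'}\sin^2\frac{\sqrt j-\sqrt{j'}}2>\frac1{16}. \tag{5.5}$$

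The first term suffices if $\sqrt j-\sqrt{j'}\ge1$. Otherwise $1/(3\sqrt{j'})\le\sqrt j-\sqrt{j'}<1$, and the second term suffices.

Put $j_k=k+j_0$ and $Z_k=Z(j_k)$. Let $n_k$ be the unit vector along $Z_{k+1}-Z_k$, and let $\phi_k$ be the angle between $n_{k-1}$ and $n_k$. As $t\to\infty$, $|Z'(t)|\to\frac12$ and $\sqrt t\,|Z''(t)|\to\frac14$. We may therefore fix an integer $j_0\ge32$ so that

$$|Z_{k+1}-Z_k|\le1,\qquad\phi_k<\frac\pi2,\qquad\tan^2\phi_k\le\frac1{3j_k}.$$

Define $R_1=2\sqrt{j_1}$ and $R_k\cos\phi_k=R_{k-1}+2/R_{k-1}$. By induction,

$$4j_k\le R_k^2\le8j_k,$$

because $R_{k-1}^2+4\le R_k^2\le(1+1/(3j_k))(R_{k-1}^2+5)$.

*The gradients and directions.* In $R^3$, put

$$W_0=0,\qquad W_k=\big(R_kn_k,(-1)^k\big),\qquad U_k=W_k-W_{k-1}.$$

The definition of $R_k$ gives $U_k^TW_{k-1}=0$. For $k\ge2$, the third coordinate of $U_k$ is $2(-1)^k$, and its planar part has squared norm

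$$4/R_{k-1}^2+R_k^2\sin^2\phi_k\le1+\tfrac83<4.$$

Together with $U_2^TU_1=0$, this shows that

$$4\le\|U_k\|^2\le8,\qquad U_k^TU_{k-1}\le0\qquad(k\ge2).$$

Set $\eta=2\varepsilon\|U_1\|$ and

$$g_k=-\eta\frac{U_k}{\|U_k\|^2},\qquad d_k=\frac{\|g_k\|^2}\eta W_k.$$

Then $g_k^Td_{k-1}=0$ and $g_k^Tg_{k-1}\le0$. Formula (5.2) with $\tau_k=1$ gives $\beta_k=\beta_k^{FR}$, and these $d_k$ satisfy (1.3).

We have $\|g_1\|=2\varepsilon$ and $\|U_1\|^2\ge133$. Hence, for $k\ge2$, $4\|g_1\|\le\|g_k\|\le\eta/2$. The cosine of the angle between $-g_k$ and $d_k$ is then $\|U_k\|/\|W_k\|\le\frac14$. So (B3) holds for every $K\ge2$.

*The iterates.* For small $\varepsilon$, choose $K$ with

$$\tfrac1{120}\le\ell\sqrt{j_K}\le\tfrac1{60},\qquad|W_1^TW_K|\le\tfrac14\|W_1\|\|W_K\|.$$

Such a $K$ exists because, over the indicated range, $n_k$ makes a full turn in increments $o(1)$ and the third coordinate of $W_k/\|W_k\|$ is $o(1)$. For $k<K$ take

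$$s_k=\ell\,|Z_{k+1}-Z_k|\,W_k/R_k.$$

For $k\le K$, the planar part of $x_k$ is $\ell(Z_k-Z_1)$, and its third coordinate has absolute value at most $\ell\sum_{i<K}1/R_i\le\ell\sqrt{j_K}$. Thus $\|x_k\|\le3\ell\sqrt{j_K}\le\frac1{20}$. Take the last step along $d_K$ to the unit sphere. Its length is at most $\frac{21}{20}$, so (B1) holds. Since $g_k^TW_k=-\eta$,

$$|g_k^Ts_k|\le\frac{\eta\ell}{2\sqrt{j_k}}\quad(k<K),\qquad|g_K^Ts_K|\le\eta. \tag{5.6}$$

*The function.* Writing $X$ for the planar part of $x$, define

$$h_0(x)=-\eta\sqrt{|X+\ell Z_1|^2+\ell^2},$$

$$h(x)=h_0(x)+\sum_{k=1}^K\chi\big(16\|x-x_k\|/\ell\big)\big(g_k-\nabla h_0(x_k)\big)^T(x-x_k).$$

By (5.5), the summands have disjoint supports. Hence $\nabla h(x_k)=g_k$ and $h(x_k)=-\eta\ell\sqrt{j_k+1}$. For $i=1,2,3$, the derivatives of $h$ of order $i$ are $O(\eta\ell^{1-i})$. Since $\eta=O(\ell^{1+\nu})$, (5.3) gives (B4).

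For $k<K$ we have $h(x_k)-h(x_{k+1})\ge\eta\ell/(4\sqrt{j_k})$, and also $h(0)-h(x_K)\le\eta/2$. By (5.6), (B2) holds with $\Delta_0=\eta$. Lemma 5.2 now gives at least

$$c\,\ell^{-2}\varepsilon^{-1}=c\,\varepsilon^{-(3+\nu)/(1+\nu)}$$

steps. □

*Proof of Theorem 5.1(ii).* The block begins with linear conjugate gradient steps on a singular version of Nesterov's chain quadratic [13]. It continues with many steps whose decreases in $h$ decay geometrically. Put

$$\eta=2\varepsilon,\quad\ell=\eta^{1/(1+\nu)},\quad m=\lfloor(\ell/\eta)^{2/3}\rfloor,\quad K=m+\lfloor1/(400\ell)\rfloor,\quad b=\min\{\tau,\tfrac32\}.$$

Note that $m\to\infty$ as $\varepsilon\to0$. We work in $R^K$, with coordinates $x^{(j)}$ and coordinate vectors $e_j$.

*The quadratic phase.* Let

$$Q(x)=\frac12\sum_{j=1}^{m-1}\big(x^{(j)}-x^{(j+1)}\big)^2.$$

Start at zero on the function $Q(x)-\eta x^{(1)}$, and take $\alpha_k=1$ for $k<m$. Induction gives

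$$g_k=-\eta e_k,\qquad d_k=\eta(e_1+\dots+e_k),\qquad\|x_k\|<\eta m^{3/2}\le\ell\qquad(k\le m).$$

Each of these $m-1$ steps is stationary and decreases the function by $\eta^2/2$. The subspace $Y=\operatorname{span}\{d_m,e_{m+1},\dots,e_K\}$ is the null space of $\nabla^2Q$. On $x_m+Y$,

$$Q=\tfrac12(m-1)\eta^2,\qquad\nabla Q=\eta(e_1-e_m). \tag{5.7}$$

*The geometric phase.* Set $g_{m+1}=-4\eta e_{m+1}$, so that $\beta_{m+1}=16$. For $m+2\le k\le K$, let $g_{k-1}^\perp$ be the component of $g_{k-1}$ orthogonal to $d_{k-1}$. Choose $g_k\in\operatorname{span}\{g_{k-1}^\perp,e_k\}$ with

$$\|g_k\|=4\eta,\qquad g_k^Tg_{k-1}=16(1-b)\eta^2.$$

This is possible whenever $\|g_{k-1}^\perp\|\ge2\eta$. It gives $g_k^Td_{k-1}=0$ and, by (5.2), $\beta_k=b$. Inductively, for $k>m$,

$$g_k,d_k\in Y,\qquad\|d_k\|\ge16\eta\sqrt m\,b^{k-m-1}. \tag{5.8}$$

The cosine of the angle between $-g_k$ and $d_k$ is $\|g_k\|/\|d_k\|\le\frac14$. Hence $\|g_k^\perp\|\ge3\eta$, so the construction continues and (B3) holds.

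Let $\|s_k\|=10\ell$ for $m\le k<K$. Then $\|x_k\|\le\ell+\frac1{40}\le\frac1{20}$ for $k\le K$. Take the last step to the unit sphere.

The angle between $d_{k-1}$ and $d_k$ is $\arcsin(\|g_k\|/\|d_k\|)$. By (5.8), all of $d_m,\dots,d_K$ lie within angle $O(m^{-1/2})$ of $d_m$. Since $e_1^Td_m/\|d_m\|=m^{-1/2}$, (B1) holds for small $\varepsilon$. For the same reason, the points $0,x_{m+1},\dots,x_K$ are at least $8\ell$ apart.

Define

$$h_k=-\frac12\sum_{j<k}|g_j^Ts_j|,\qquad\Delta_0=-h_{K+1}.$$

Using $|g_k^Ts_k|=\|s_k\|\|g_k\|^2/\|d_k\|$ and (5.8), we obtain

$$\Delta_0=O\big(m\eta^2+\eta\ell m^{-1/2}+\eta b^{-(K-m)}\big)=O(\eta^{4/3}\ell^{2/3}). \tag{5.9}$$

*The function.* Let

$$\begin{aligned}h(x)={}&Q(x)-\eta x^{(1)}\chi(\|x\|/\ell)\\&+\sum_{k=m+1}^K\chi(\|x-x_k\|/\ell)\Big[h_k-Q(x_k)+\big(g_k-\nabla Q(x_k)\big)^T(x-x_k)\Big].\end{aligned}$$

The cutoff functions have disjoint supports. Thus $h(x_k)=h_k$ and $\nabla h(x_k)=g_k$ for all $k\le K$, which gives (B2).

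By (5.7), (5.9) and $\eta\le\ell$, we have $|h_k-Q(x_k)|=O(\eta\ell)$ and $\|g_k-\nabla Q(x_k)\|=O(\eta)$ for $k>m$. So the derivatives of $h-Q$ of order $i\le3$ are $O(\eta\ell^{1-i})$. Since $\|\nabla^2Q\|\le4$, (5.3) gives (B4). Lemma 5.2 yields a number of steps at least a constant multiple of

$$\ell^{-1}\cdot\eta^{-4/3}\ell^{-2/3}=\eta^{-\frac43-\frac5{3(1+\nu)}}=\eta^{-p}.$$

Finally, $\beta_k=\beta_k^{PRP}=\beta_k^{HS}\ge0$ throughout this run, including at the junctions between blocks. This proves the last assertion. □

## 6. Discussions

For functions with a Lipschitz Hessian and a bounded level set, the hybrid method (1.6) needs no further safeguard to attain the worst-case order of steepest descent, and the weak Wolfe conditions suffice. Its two ingredients have separate roles. The bound $0\le\beta_k\le\beta_k^{DY}$ controls the variation of the rescaled directions. The HS term shortens those directions when the gradient changes little.

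Theorem 5.1 gives a worst-case answer to part of the parameter question in [6]: any fixed $\tau>1$ costs a power of $\varepsilon$ in comparison with (1.6). This is compatible with the favorable experiments for $\tau=4$ reported there. Our examples are specially constructed, and their dimension grows as $\varepsilon\to0$. Their steps satisfy (5.1), but we have not shown them to be first or global minimizers along the search lines.

We have not determined the exact exponent for $\tau>1$, or the sharp exponents in a fixed dimension. Our upper bounds count iterations rather than line search evaluations. It also remains open whether they hold, under arbitrary Wolfe steps, for the members of (1.7) with $\tau_k=1$ and nonzero $\mu_k$ or $\omega_k$.

Byrd and Nocedal [1] proved that a fixed fraction of BFGS iterations are good on uniformly convex functions. Dai [5] proved that most DY directions give sufficient descent when the gradient norms are bounded above and away from zero. Theorem 4.1(i) is a result of the same kind for the actual decrease of a nonconvex objective.
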